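# Covering Points with Fixed Size Hypersquares: Approximation Bound ⌊d/2⌋+1+ε in O(n log n) Time for Fixed d and ε

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider covering $n$ points in $d$-space with as few axis-parallel unit hypersquares as possible. Gonzalez obtained the approximation bound $2^{d-1}$ in near-linear time, and the bound $(1+1/l)^{d-1}$ in time roughly $n^{2dl^{d-1}}$. For fixed $d$ and $\varepsilon>0$, we give a deterministic $O(n\log n)$ time algorithm with approximation bound $\lfloor d/2\rfloor+1+\varepsilon$. In the plane we obtain $3/2$ in $O(n\log n)$ time. Under the Exponential Time Hypothesis, the dependence of our bound on $d$ is optimal up to a logarithmic factor: for some $c>0$, no algorithm attains the bound $cd/\log d$ for all large $d$ in time $f(d)\,n^{2^{cd/\log d}}$ with $f$ computable.

**KEYWORDS:** covering by hypersquares, piercing, approximation algorithms, parameterized approximation, conditional lower bounds.

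## I. INTRODUCTION.

An instance of the $CS_d$ problem is a set $P$ of $n$ points in $\mathbb R^d$. A solution is a family of closed axis-parallel hypersquares of a prescribed size whose union contains $P$. We scale this size to one and call such hypersquares *cubes*. Let $F_{opt}$ be the least number of cubes in a cover and $F_{apx}$ the number used by an algorithm. An *approximation bound* is an upper bound on $F_{apx}/F_{opt}$. As in [G], arithmetic operations, comparisons and the floor function have unit cost. Logarithms are binary.

The problem is NP-hard for $d\ge2$ [FPT]. Hochbaum and Maass [HM] gave an approximation scheme based on shifted grids. Gonzalez [G] established two points of reference. His Theorem 4 gives the bound $2^{d-1}$ in $O(dn+n\log F_{opt})$ time. His Theorem 5 gives the bound $(1+1/l)^{d-1}$ in $O(n^{d(2l^{d-1}-1)+1})$ time for fixed $d$ and $l$. Later work indicates that large exponents are needed for bounds close to one. Marx [M] excluded an efficient approximation scheme for squares unless FPT = W[1]. For unit balls, Cáceres, Kisfaludi-Bak and Odak [CKO] proved that the time $n^{O(1/\varepsilon^{d-1})}$ for the bound $1+\varepsilon$ is optimal under Gap-ETH.

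This leaves the question of how good a cover can be found quickly. The closest results we know concern the more general problem of piercing boxes. Bhore and Chan [BC] obtain the bound $d^{O(d)}\log\log F_{opt}$ in $O(n^{1+\delta})$ time for fixed $\delta>0$. Agarwal, Har-Peled, Raychaudhury and Sintos [AHRS] give randomized algorithms with bound $O(d^2\log\log F_{opt})$ in about $n^{d/2}$ time, and with bound $O(d^3\log\log F_{opt})$ in near-linear time when $F_{opt}$ is small. Shifting reduces $CS_d$ to instances with $F_{opt}\le d^{O(d)}$. A bound polynomial in $d$ is therefore implicit in their work, although their estimates give order $d^2\log d$ at best.

We prove three results.

* For fixed $d$ and $\varepsilon>0$, the bound $\lfloor d/2\rfloor+1+\varepsilon$ is attainable deterministically in $O(n\log n)$ time (section II).
* For $d=2$, the bound $3/2$ is attainable deterministically in $O(n\log n)$ time (section III).
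* Under the Exponential Time Hypothesis (ETH), a bound of $o(d/\log d)$ requires the exponent of $n$ to be $2^{\Omega(d/\log d)}$, even if the running time has an arbitrary computable factor depending on $d$ (section IV).

The first result improves both the approximation bound and the exponent of Gonzalez's scheme for all $l\ge 2$ up to about $d/\ln d$. Table I compares the results for small $d$ and small $\varepsilon$.

**Table I. Approximation bounds in $O(n\log n)$ time.**

| $d$ | [G, Theorem 4] | this paper | time for [G, Theorem 5] to match our bound |
|---|---|---|---|
| 2 | 2 | $3/2$ | $O(n^{7})$ |
| 3 | 4 | $2+\varepsilon$ | $O(n^{52})$ |
| 4 | 8 | $3+\varepsilon$ | $O(n^{213})$ |
| 5 | 16 | $3+\varepsilon$ | $O(n^{2556})$ |

Several ingredients come from earlier work. Shifting is from [HM]. Rounding to a coarse grid is used for piercing in [BC], and guessing coarse positions before solving for exact ones is familiar from parameterized algorithms for stabbing by lines (see [C+]). The alternative between many disjoint sets and a small hitting set is the argument behind the sunflower lemma [ER]. Our lower bound starts from the hardness theorem of [GLRSW] and follows the general plan of reductions from label cover to set cover [LY].

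## II. AN APPROXIMATION ALGORITHM FOR THE $CS_d$ PROBLEM.

Let $r=\lfloor d/2\rfloor+1$. We construct $r$ families of cubes, each of which may miss some points. A family is allowed to miss a point only if two coordinates of that point are responsible, and no coordinate can be responsible for two families. Since $2r>d$, the families together cover $P$.

In subsections (A) to (C), the integers $d$, $k$ and $L$ are constants, $n\ge2$, and $P\subset[0,L)^d$. The goal is to find a cover by at most $rk$ cubes whenever a cover by $k$ cubes exists.

### (A) BLOCKS AND NEAR-COVERS.

Write $\{a\}$ for the fractional part of a number $a$, and let $\Phi_i$ be the set of fractional parts of the $i$th coordinates of $P$. The cube $\prod_i[t_i,t_i+1]$ is *canonical* if $0\le t_i<L$ and $\{t_i\}\in\Phi_i$ for all $i$. Any cube that meets $P$ can be made canonical without losing points: take $t_i$ to be the least $i$th coordinate of a point of $P$ in it. Note that $t_i\le p_i\le t_i+1$ holds exactly when

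$$\big(\lfloor p_i\rfloor=\lfloor t_i\rfloor \text{ and } \{t_i\}\le\{p_i\}\big)\quad\text{or}\quad\big(\lfloor p_i\rfloor=\lfloor t_i\rfloor+1\text{ and }\{t_i\}\ge\{p_i\}\big).\tag{1}$$

The algorithm maintains a partition of each $\Phi_i$ into *blocks* of consecutive values. Blocks on different axes are regarded as distinct. Let $C$ be a sequence of $k$ canonical cubes, with repetitions allowed.

* $C$ *uses* a block of $\Phi_i$ if the block has at least two elements and contains $\{t_i\}$ for some cube of $C$.
* A point $p$ is *critical on axis $i$* for $C$ if $\{p_i\}$ lies in a block of $\Phi_i$ used by $C$.
* $C$ is a *near-cover* if it covers every point of $P$ that is critical on at most one axis.

A cover by $k$ canonical cubes is a near-cover for every choice of blocks.

**Lemma 1:** If $C_1,\dots,C_r$ are near-covers and no block is used by two of them, then their union covers $P$.

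**Proof:** A point missed by all of them is critical on at least two axes for each. On any one axis it is critical for at most one of them. Hence $2r\le d$, which is false. □

### (B) FINDING A NEAR-COVER.

Near-covers are easy to find because the search separates into one-dimensional problems of the following kind.

**Lemma 2:** Suppose we are given sets $V_1,\dots,V_k\subset\mathbb R$ and $m$ pairs $(S,J)$ with $S\subset\mathbb R$ and $J\subseteq\{1,\dots,k\}$. The sets $V_j$ and $S$ are stored as sorted arrays of length at most $n$. In $O((m+1)\log n)$ time we can find $t_j\in V_j$ such that $S\subseteq\bigcup_{j\in J}[t_j,t_j+1]$ for every pair, or determine that there is no such choice.

**Proof:** We run the following procedure for each of the $k!$ numberings of the indices. At step $j=1,\dots,k$, call an element $x$ of a pair $(S,J)$ *pending* if $j\in J$ and $x$ lies in no interval already chosen with index in $J$. Let $a_j$ be the least pending element, or $+\infty$ if there is none. Choose the largest $t_j\in V_j$ with $t_j\le a_j$, abandoning this numbering if none exists. At the end, test all the requirements. This takes a constant number of binary searches per array.

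Suppose a solution $t^*$ exists, and consider a numbering with $t_1^*\le\dots\le t_k^*$. We show by induction on $j$ that, for each pair, the chosen intervals with indices in $J\cap\{1,\dots,j\}$ cover every element of $S$ covered by the intervals of $t^*$ with those indices.

By the induction hypothesis, an element pending at step $j$ is covered in $t^*$ by an interval of index at least $j$. Thus $a_j\ge t_j^*$, so $t_j$ exists and $t_j\ge t_j^*$. A pending element $x\in[t_j^*,t_j^*+1]$ then satisfies $t_j\le a_j\le x\le t_j+1$. This completes the induction, and the case $j=k$ shows that the final test succeeds. □

**Lemma 3:** Suppose $P$ has been sorted by each coordinate and by each fractional part, and there are $O(\log n)$ blocks. Given a set $U$ of blocks, in $O(n)$ time we can find a near-cover that uses no block of $U$, or determine that none exists.

**Proof:** The *type* of a point records the integer part and the block of each of its coordinates. There are $O(\log^d n)$ types. By scanning the sorted lists we build, in $O(n)$ time, a sorted array of $i$th coordinates for every type and axis $i$.

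Similarly, the *pattern* of $C$ records the integer part and the block of each of its $kd$ corner coordinates. We enumerate the $O(\log^{kd}n)$ patterns and discard those that use a block of $U$.

Fix a pattern. It determines the critical axes of every type. If $p$ is not critical on axis $i$, then for each cube, $\{t_i\}$ and $\{p_i\}$ either lie in different blocks or form the same singleton block. In both cases the outcome of (1) is determined by the pattern and the type.

For a type with no critical axis, the pattern therefore decides whether it is covered, and we discard the pattern if a nonempty such type is uncovered. For a type whose only critical axis is $i$, the pattern determines the set $J$ of cubes that satisfy (1) on all other axes. Covering this type is exactly the requirement $(S,J)$ of Lemma 2, where $S$ is its array of $i$th coordinates. The set $V_j$ is the prescribed block translated by the prescribed integer.

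Requirements on different axes involve different variables. So $d$ applications of Lemma 2 find a near-cover with this pattern if one exists. The total time is $O(n+\log^{kd+d+1}n)=O(n)$. □

### (C) REFINING THE BLOCKS.

If a greedy attempt to satisfy Lemma 1 fails, we split the blocks it has used. To *halve* a block of size $b$ is to replace it by consecutive blocks of sizes $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$.

```
Algorithm REFINE(P, k)
  sort P as in Lemma 3; make each Φ_i a single block;
  repeat kd⌈log n⌉ + 1 times
    U ← ∅;  a ← 0;
    while a < r and some near-cover uses no block of U do
      a ← a + 1;  let C_a be such a near-cover;
      add to U the blocks used by C_a;
    endwhile
    if a = r then return the cubes of C_1, ..., C_r;
    halve every block of U;
  endrepeat
  return failure;
end of algorithm REFINE
```

**Theorem 1:** For fixed $d,k,L$ and $P\subset[0,L)^d$, algorithm REFINE takes $O(n\log n)$ time. It either returns a cover by at most $rk$ cubes or fails, and it does not fail if $F_{opt}\le k$.

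**Proof:** Each round creates at most $rkd$ new blocks, so there are always $O(\log n)$ blocks. By Lemma 3 a round takes $O(n)$ time. By Lemma 1 any family returned is a cover.

Suppose $F_{opt}\le k$, and fix a cover $C^*$ by $k$ canonical cubes. It is a near-cover in every round. If a round ends with $a<r$, then $C^*$ must use a block of $U$. Hence the block containing one of the $kd$ fractional parts of $C^*$ is halved. For each of these values this can happen at most $\lceil\log n\rceil$ times. At most $kd\lceil\log n\rceil$ rounds can therefore end with $a<r$. □

### (D) ARBITRARY POINT SETS.

**Theorem 2:** For fixed $d$ and $\varepsilon>0$, there is a deterministic $O(n\log n)$ time algorithm for $CS_d$ with approximation bound $\lfloor d/2\rfloor+1+\varepsilon$.

**Proof:** We use shifting [HM]. Assume $\varepsilon\le1$ and let $L=\lceil 2dr/\varepsilon\rceil$. For each $s\in\{0,\dots,L-1\}^d$, sort the points into the boxes $s+Lz+[0,L)^d$, $z\in\mathbb Z^d$. A box with one point needs one cube. In every other nonempty box, run REFINE for $k=1,\dots,L^d$ until it first succeeds. This uses at most $r$ times the optimum for that box. Return the smallest cover over all shifts. The time is $O(n\log n)$.

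For an interval $[t,t+1]$ there is exactly one integer $b$ with $t<b\le t+1$. Thus a fixed cube meets $(1+1/L)^d$ boxes on average over $s$. Applying this to the cubes of an optimal cover gives

$$F_{apx}/F_{opt}\le r(1+1/L)^d\le r(1+2d/L)\le r+\varepsilon.\qquad\square$$

## III. THE PLANAR CASE.

For $d=2$, Theorem 2 does not improve on the bound 2. Here we solve exactly, in $O(n\log n)$ time, the slab problem of [G] with height two.

Let $P\subset\mathbb R\times[0,2)$. We may assume that the bottom side of every square has height $y\in[0,1]$. A point is *upper* if $p_2>1$, and its *threshold* is $p_2-1$. Otherwise it is *lower*, and its threshold is $p_2$. A square covers an upper point in its horizontal range if and only if $y$ is at least the threshold. For a lower point, $y$ must be at most the threshold.

Sort the upper points and the lower points separately by abscissa. The *state* $(i,j)$ is the set consisting of the first $i$ upper points and the first $j$ lower points. For a state $\sigma$, let $X(\sigma)$ be the largest abscissa in $\sigma$, and $Y(\sigma)$ the smallest abscissa in $P\setminus\sigma$. For empty sets these are $-\infty$ and $+\infty$, respectively. We say that $\sigma\to\sigma'$ is a *step* if

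* (a) $X(\sigma')\le Y(\sigma)+1$, and
* (b) $\alpha\le\beta$, where $\alpha$ is the largest upper threshold in $\sigma'\setminus\sigma$ (0 if there is none) and $\beta$ is the smallest lower threshold in $\sigma'\setminus\sigma$ (1 if there is none).

We do not require $\sigma\subseteq\sigma'$. A step remains valid if its source grows or its target shrinks. Let $R_0=\{\emptyset\}$, and let $R_{t+1}$ consist of the states reachable in one step from $R_t$. Each $R_t$ is closed under taking substates, and $R_t\subseteq R_{t+1}$ by induction.

**Lemma 4:** $F_{opt}$ is the least $t$ with $P\in R_t$.

**Proof:** In a step, any points of $\sigma'\setminus\sigma$ are covered by the square with lower left corner $(Y(\sigma),\alpha)$. So $P\in R_t$ yields a cover by at most $t$ squares.

Conversely, number the squares of an optimal cover by their left sides $x_1\le x_2\le\cdots$. Assign each upper point to the highest square whose horizontal range contains it, breaking ties by index. This square covers the point.

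The assigned indices are nondecreasing along the sorted list. Otherwise, points with abscissas $a\le a'$ would be assigned to squares $e>e'$, respectively. Then $x_{e'}\le x_e\le a\le a'\le x_{e'}+1$, so both ranges contain both points, contrary to the assignment rule. Treat the lower points symmetrically.

The points assigned to the first $t$ squares thus form a state $\sigma_t$. We have $X(\sigma_t)\le x_t+1$ and $Y(\sigma_{t-1})\ge x_t$, and square $t$ covers $\sigma_t\setminus\sigma_{t-1}$. Hence $\sigma_{t-1}\to\sigma_t$ is a step. □

Let $Y_t=\max_{\sigma\in R_t}Y(\sigma)$. This sequence is nondecreasing, and it is finite until $P\in R_t$. Below, "left of" is strict.

**Lemma 5:** Suppose $Y_t$ is finite. Every maximal state of $R_t$ or of $R_{t+1}$ contains all points left of $Y_t-1$ and no point with abscissa above $Y_t+1$. Moreover, $Y_{t+2}>Y_t+1$.

**Proof:** The upper limit follows from (a) and $R_t\subseteq R_{t+1}$.

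The state $\omega$ of all points left of $Y_t$ belongs to $R_t$. Let $\sigma$ be maximal in $R_t$. If $X(\sigma)<Y_t$, then $\sigma=\omega$. Otherwise, by (a), a predecessor of $\sigma$ contains all points left of $Y_t-1$. Adding those points to $\sigma$ affects neither (a) nor (b), so by maximality they already belong to $\sigma$. The same argument applies to $R_{t+1}$, and $Y_{t+1}\ge Y_t$.

Finally, write $\omega=(i,j)$, and let $(i',j')$ consist of all points with abscissa at most $Y_t+1$. Both $(i,j)\to(i',j)$ and $(i',j)\to(i',j')$ are steps. □

Let $n_t$ be the number of points with abscissa in the window $[Y_t-1,Y_t+1]$. Each window contains a point. By Lemma 5 each point lies in at most four windows, so $\sum_t n_t\le4n$.

**Lemma 6:** The maximal states of $R_{t+1}$, each with a predecessor, can be computed from those of $R_t$ in $O(n_t\log n)$ time.

**Proof:** List the maximal states of $R_t$ as $(i_e,j_e)$, with $i_e$ increasing and $j_e$ decreasing. There are at most $n_t+1$ of them. By Lemma 5, the targets $(i,j)$ of interest lie in a rectangle of indices with side lengths at most $n_t$.

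Start with the least $i$ and greatest $j$ in this rectangle. If the target is reachable, record it and increase $i$. Otherwise decrease $j$. Since reachability is preserved by shrinking the target, this walk visits every maximal target in $O(n_t)$ moves.

For a given target, the sources satisfying (a) form an interval of indices $e$, which we find by binary search. Let $\alpha_e$ and $\beta_e$ be the quantities in (b). We store $\beta_e-\alpha_e$ in a segment tree supporting range addition and range maximum. One query then tests the target and supplies a predecessor.

It remains to maintain the tree. The sequence $\alpha_e$ is nonincreasing in $e$. When $i$ increases by one, the entries in a prefix are replaced by their maximum with the new threshold. This assigns a single value to an interval of entries. We keep the constant runs of the sequence in a search tree and make one range addition per affected run. An assignment creates $O(1)$ runs and destroys all but $O(1)$ of those it affects, so there are $O(n_t)$ additions in total.

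The same reasoning applies to $\beta_e$ as $j$ increases, with minima on a suffix. Before the walk, we increase $j$ through its whole range and record the resulting additions. We undo them as $j$ decreases. □

**Theorem 3:** An optimal cover of $n$ points in a slab $\mathbb R\times[0,2)$ can be found in $O(n\log n)$ time. Consequently, $CS_2$ has a deterministic $O(n\log n)$ time algorithm with approximation bound $3/2$.

**Proof:** The first statement follows from Lemmas 4 to 6. For the second, cut the plane into half-open slabs of height two, once at the even integers and once at the odd integers, and solve every nonempty slab. Each square of an optimal cover meets one slab of one partition and two of the other. The two solutions therefore have at most $3F_{opt}$ squares together. Return the smaller one. □

## IV. A CONDITIONAL LOWER BOUND.

A point $w$ lies in the cube centered at $p$ if and only if $p$ lies in the cube centered at $w$. We may thus view $CS_d$ as the problem of *piercing* $n$ given cubes with the fewest points.

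### (A) THE STARTING PROBLEM.

We use two published results.

**Fact 1** ([GLRSW], a consequence of Theorems 1.2 and 4.1). Assume ETH. There is $\gamma>0$ such that the following problem has no $f(k)|\Sigma|^{O(\sqrt k)}$ time algorithm for any computable $f$. Given $O(k)$ binary constraints on $k$ variables over an alphabet $\Sigma$, distinguish satisfiable instances from those in which every assignment violates at least a $\gamma$ fraction of the constraints.

A *game* consists of a bipartite graph with a distribution on its edges, a label set for each vertex, and a set of accepted label pairs for each edge. Its *value* is the largest acceptance probability of a labeling. In a *projection game*, each left label is accepted with at most one right label on each edge. The $t$-fold *parallel repetition* has $t$-tuples as vertices and labels, draws $t$ independent edges, and accepts if all of them accept.

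**Fact 2** ([DS]). If a projection game has value at most $v$, its $t$-fold parallel repetition has value at most $(2\sqrt v/(1+v))^{t/2}$.

**Lemma 7:** Given $h\ge2$ and an instance from Fact 1, one can construct, in time $(k|\Sigma|)^{O(\log h)}$, a game with $K=k^{O(\log h)}$ vertices and the following properties.

* Each side has $K/2$ vertices, and each endpoint of a random edge is uniform on its side.
* The label sets are disjoint subsets of $\{1,\dots,M\}$, where $2\le M\le(k|\Sigma|)^{O(\log h)}$.
* In the satisfiable case some labeling is accepted on every edge. In the other case the value is at most $h^{-5}$.

**Proof:** We may assume each constraint has a satisfying pair. Choose a random constraint and one of its two variables. Label the constraint by a satisfying pair and the variable by a value, and accept if they agree. This projection game has value 1 or at most $1-\gamma/2$, respectively. By Fact 2, $O(\log h)$ repetitions reduce the latter to at most $h^{-5}$. The edge distribution remains uniform.

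Now replace each vertex by as many copies as its degree. Draw an edge by drawing an old edge and then a uniform copy of each endpoint. The sides have equal size and the endpoints are uniform. Satisfying labelings are preserved. The value cannot increase, since each old vertex could take the label of a random copy. Finally, rename the labels to make the label sets disjoint. □

### (B) A GADGET FOR UNIONS OF INTERVALS.

Let $h$ be a sufficiently large even integer, and put

$$B=10\lceil\log h\rceil,\quad N=2^B\ge h^{10},\quad D=hB,\quad L=4B,\quad \delta=\frac1{4M}.$$

Divide the axes of $\mathbb R^D$ into $h$ *groups* of $B$ axes. On each axis, *zone* $e$ is the interval $[3e/2,\,3e/2+1/4]$, for $e=0,\dots,L$. For $e<L$, *gap* $e$ is the open interval between zones $e$ and $e+1$.

A *cell* is a vector $x\in\{0,\dots,L-1\}^D$. Let $x^{-j}$ denote its coordinates outside group $j$. For each pair $(j,x^{-j})$ we fix a vector $H(j,x^{-j})\in\{0,1\}^B$, to be chosen in Lemma 8. For an axis $i$ in group $j$, let $e_i(x)$ be whichever of $x_i$ and $x_i+1$ has the parity prescribed for that axis by $H(j,x^{-j})$. We call $i$ a *lower axis* of $x$ if $e_i(x)=x_i$, and an *upper axis* otherwise.

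Let $I=(I_1,\dots,I_h)$ be a sequence of integer intervals $I_j=[a_j,b_j]$ with $a_j,b_j\in\{1,\dots,M\}$. The empty interval is written $[2,1]$. Define a cube $Q(x,I)$ as follows. On an axis $i$ in group $j$, its side has

* left endpoint $3e_i(x)/2+\delta a_j$ if $i$ is a lower axis of $x$;
* right endpoint $3e_i(x)/2+\delta b_j$ if $i$ is an upper axis of $x$.

In either case this side contains $3x_i/2+1$ and lies in the union of gap $x_i$ and zone $e_i(x)$.

For a label $s$, a cell $x$ and a group $j$, form the point with coordinates $3e_i(x)/2+\delta s$ in group $j$ and $3x_i/2+1$ elsewhere. Let $T(s)$ be the set of these points over all $x$ and $j$. By construction,

$$T(s)\text{ pierces }Q(x,I)\text{ whenever }s\in I_1\cup\dots\cup I_h.\tag{2}$$

For fixed $j$ and $x^{-j}$, the parities of the $e_i(x)$ in group $j$ are fixed. Since $(1+2/L)^B<2$,

$$|T(s)|\le hL^{D-B}(L/2+1)^B\le q,\qquad\text{where } q=2hL^D/N.\tag{3}$$

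We next describe what an arbitrary point $w\in\mathbb R^D$ can pierce. Say that $w$ *reaches* $x$ if every $w_i$ lies in gap $x_i$ or in zone $e_i(x)$. This is necessary for $w\in Q(x,I)$.

If $w_i$ lies in zone $e$, its *level* is the element of $\{1,\dots,M\}$ nearest to $\lfloor(w_i-3e/2)/\delta\rfloor$. Let $J_j$ be the set of axes in group $j$ on which $w$ lies in a zone. Split it into sets $J_j^-$ and $J_j^+$ whose sizes differ by at most one, and choose $\lambda_j(w)\in\{1,\dots,M\}$, so that the levels on $J_j^-$ are at most $\lambda_j(w)$ and those on $J_j^+$ are at least $\lambda_j(w)$. These choices depend only on $w$.

A point reaching $x$ is *pinned in group $j$ at $x$* if $J_j^-$ contains a lower axis of $x$ and $J_j^+$ contains an upper axis of $x$. If it also lies in $Q(x,I)$, its levels on these two axes are at least $a_j$ and at most $b_j$, respectively. Therefore

$$w\in Q(x,I)\text{ and }w\text{ pinned in group }j\text{ at }x\quad\Longrightarrow\quad\lambda_j(w)\in I_j.\tag{4}$$

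A point that reaches $x$ and is pinned in no group is *loose at $x$*.

**Lemma 8:** For sufficiently large $h$, one can choose $H$, in time depending only on $h$, so that every point reaches at most $4N$ cells and is loose at no more than $6N/h^2$ cells.

**Proof:** Both counts depend only on the *shape* of $w$, meaning the gap or zone of each coordinate together with the sets $J_j^\pm$. A point with a coordinate outside all gaps and zones reaches nothing. There are at most $(3L+2)^D\le2^{h^2-2}$ other shapes, and their description does not involve $M$. Choose the vectors $H(j,x^{-j})$ independently and uniformly. It suffices to show that, for a fixed shape, each bound fails with probability at most $2^{-h^2}$. Exhaustive search then finds $H$.

Put $N_j=2^{|J_j|}\le N$. If $w$ reaches $x$, a coordinate in gap $e$ forces $x_i=e$, and a coordinate in zone $e$ forces $x_i\in\{e-1,e\}$. The cells meeting these conditions form a product $G=G_1\times\dots\times G_h$ over the groups, with $|G_j|\le N_j$.

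A *line in direction $j$* is indexed by a pair $(j,x^{-j})$ and consists of the cells of $G$ with that value of $x^{-j}$. Lines with distinct indices share at most one cell. Call a line *good* if $H(j,x^{-j})$ agrees on $J_j$ with the parities of the zones of $w$. Lines are good independently, with probability $1/N_j$ in direction $j$. A cell of $G$ is reached exactly when all its $h$ lines are good. In particular, the expected number of reached cells is at most 1.

We use a standard moment estimate. Let $Z$ be a sum of indicators. Suppose that its expectation is at most $\mu$ conditional on any fewer than $t$ of them being 1. Expanding the power gives $E[Z^t]\le\mu^t$, so $\Pr[Z\ge2\mu]\le2^{-t}$. We take $t=h^2$. In each application below, the conditioning declares at most $h^3$ lines to be good and leaves the other lines unaffected. We call the former *fixed*.

To bound the number of reached cells, number the groups so that $N_1\ge N_2\ge\cdots$.

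*Case 1: $N_2\le\sqrt N$.* Count the possibly larger set of cells whose lines in directions $2,\dots,h$ are good. Cells on no fixed line contribute at most $N_1$ to the conditional expectation. The fixed lines, none of which has direction 1, contain at most $h^3\sqrt N\le N$ cells. So we may take $\mu=2N$.

*Case 2: $N_2>\sqrt N$.* Count the reached cells. Those on no fixed line contribute at most 1. At most $h^3N$ cells lie on exactly one fixed line. Each has an unfixed line in direction 1 or 2, so it is reached with probability at most $1/\sqrt N$. At most $h^6$ cells lie on two or more fixed lines. Since $1+h^3\sqrt N+h^6\le2N$, we may again take $\mu=2N$.

For the second bound, note that failing to be pinned in group $j$ determines $x_i$ for all $i\in J_j^-$ or for all $i\in J_j^+$. The cells at which $w$ is loose therefore lie in a product $G_1'\times\dots\times G_h'\subseteq G$ that is independent of $H$ and has $|G_j'|\le2\sqrt N$. Count the reached cells in this product. The conditional expectation is at most $1+2h^3\sqrt N\le3N/h^2$, as required. □

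We also need to choose intervals that avoid given labels.

**Lemma 9:** Let $\Lambda_1,\dots,\Lambda_h\subseteq\{1,\dots,M\}$ have total size at most $h^2/4$. There are integer intervals $I_j\subseteq\{1,\dots,M\}$, possibly empty, such that $I_j\cap\Lambda_j=\emptyset$ and every label outside $\bigcup_j\Lambda_j$ lies in $\bigcup_jI_j$.

**Proof:** At least $h/2+1$ of the sets have size at most $h/2$. Keep $h/2+1$ such sets and give all others empty intervals. We prove by induction on $m$ that $m+1$ sets, each with at most $m$ elements in an integer interval $Y$, suffice to handle the labels of $Y$.

If one of them misses $Y$, give it all of $Y$. This includes the case $m=0$. Otherwise, choose the set whose least element $s$ in $Y$ is largest, and give it the part of $Y$ below $s$. The label $s$ need not be covered. Each of the remaining $m$ sets has at most $m-1$ elements in the part of $Y$ above $s$, so the induction hypothesis applies there. □

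### (C) THE REDUCTION.

Take the game of Lemma 7. We give each vertex $u$ an address $c(u)\in\{0,1\}^A$, with $A=O(\log K)$, forming a standard separating system: for any two vertex-disjoint edges, some position has bit 0 at both ends of one edge and bit 1 at both ends of the other. A random position has this property with probability $1/8$, and there are at most $K^4$ pairs of edges. Such addresses therefore exist and can be found by exhaustive search.

For an edge $uv$, let $Q_{uv}\subset\mathbb R^A$ be the cube whose side is $[-1,0]$ where both address bits are 0, is $[1,2]$ where both are 1, and is $[0,1]$ elsewhere. It contains $c(u)$ and $c(v)$. Vertex-disjoint edges receive disjoint cubes.

Our instance has dimension $d=A+D$. It contains the cube $Q_{uv}\times Q(x,I)$ for every edge $uv$, every cell $x$, and every $I$ such that

$$\text{each accepted pair of }uv\text{ has at least one member in }I_1\cup\dots\cup I_h.\tag{5}$$

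**Lemma 10:** If some labeling is accepted on every edge, then $Kq$ points pierce the instance. If $(h/256)Kq$ points suffice to pierce it, then the game has value greater than $h^{-5}$.

**Proof:** Given a labeling $(s_u)$ accepted on every edge, the set $\bigcup_u\{c(u)\}\times T(s_u)$ proves the first statement, by (2), (3) and (5).

Now let $W$ be a piercing set of size at most $(h/256)Kq$. The edges whose cubes are pierced by a given point intersect pairwise. The graph is bipartite, so these edges have a common vertex. We can thus partition $W$ into sets $W_u$ such that only points of $W_u\cup W_v$ pierce cubes of the edge $uv$. We apply the terms of subsection (B) to the last $D$ coordinates of these points.

Draw an edge $uv$ and, independently, a uniform cell $x$. The expected size of $W_u\cup W_v$ is $2|W|/K\le hq/128$. By Lemma 8, the expected numbers of its points that reach $x$ and that are loose at $x$ are at most

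$$\frac{hq}{128}\cdot\frac{4N}{L^D}=\frac{h^2}{16}\qquad\text{and}\qquad\frac{hq}{128}\cdot\frac{6N}{h^2L^D}=\frac3{32},$$

respectively. Call $uv$ *regular for $x$* if at most $h^2/4$ points of $W_u\cup W_v$ reach $x$ and none is loose there. By Markov's inequality and averaging, we can fix $x$ so that a random edge is regular with probability at least $1/2$.

For each point $w$ pinned in some group at $x$, choose one such group $j(w)$ and put $\lambda(w)=\lambda_{j(w)}(w)$. Call a vertex $u$ *light* if at most $h^2/4$ points of $W_u$ reach $x$. Let $\Lambda$ be the set of labels $\lambda(w)$ of pinned points belonging to light vertices. Then $|\Lambda|\le Kh^2/4$.

Consider a regular edge $uv$. Both its endpoints are light. Apply Lemma 9 to the sets

$$\Lambda_j=\{\lambda(w): w\in W_u\cup W_v\text{ reaches }x\text{ and }j(w)=j\}\subseteq\Lambda.$$

By (4), no point of $W_u\cup W_v$ pierces the resulting cube $Q_{uv}\times Q(x,I)$. This cube is therefore not in the instance, so (5) fails. Hence some accepted pair of $uv$ has both members outside $\bigcup_jI_j$, and by Lemma 9 both belong to $\Lambda$.

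Let the *list* of a vertex consist of those of its own labels that lie in $\Lambda$. The label sets are disjoint, so the two lists of a random edge have expected total length at most $2|\Lambda|/K\le h^2/2$. The total exceeds $2h^2$ with probability at most $1/4$. Thus, with probability at least $1/4$, the lists of the edge contain an accepted pair and the product of their lengths is at most $h^4$. Choosing an independent uniform label from each nonempty list gives value at least $1/(4h^4)>h^{-5}$. □

**Theorem 4:** Assume ETH. There is a constant $c>0$ such that no deterministic algorithm for $CS_d$, with $d$ part of the input, attains the approximation bound $cd/\log d$ for all sufficiently large $d$ in time $f(d)\,n^{2^{cd/\log d}}$, for any computable $f$.

**Proof:** Given an instance from Fact 1, let $h$ be the least even integer that is at least $\log k$ and at least a sufficiently large constant. The construction has dimension

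$$d=10h\lceil\log h\rceil+O(\log k\log h)=\Theta(h\log h),$$

with absolute implied constants. It has $n\le K^2L^DM^{2h}$ cubes, all with rational coordinates. Both $n$ and the construction time are at most $g(k)|\Sigma|^{O(h\log h)}$ for a computable $g$.

Choose $c$ so small that $cd/\log d\le h/256$. By Lemmas 7 and 10, an algorithm as in the statement returns at most $(h/256)Kq$ points in the satisfiable case and more in the other case. Since $2^{h/256}=O(k^{1/256})$, it distinguishes the cases in time

$$g'(k)\,|\Sigma|^{O(k^{1/256}h\log h)}\le g'(k)\,|\Sigma|^{O(\sqrt k)}$$

for a computable $g'$. This contradicts Fact 1. □

## V. DISCUSSION.

Under ETH, Theorems 2 and 4 determine, up to a factor $O(\log d)$, the best approximation bound attainable in time $f(d)\,n^{O(1)}$. Theorem 4 also shows that a nearly exponential growth with $d$ of the exponent in Gonzalez's scheme is unavoidable, even for bounds as large as $cd/\log d$. We do not know whether the correct order is $d$ or $d/\log d$.

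The algorithms apply to covering by fixed size hyperrectangles after scaling the axes separately. They depend on the product structure of a cube, and we make no claim for hyperdiscs. Nor do we speed up the scheme of [G] for bounds arbitrarily close to one.

The constant in the running time of Theorem 2 grows very rapidly with $d$ and $1/\varepsilon$, so the $2^{d-1}$ algorithm of [G] remains the practical choice for $d\ge3$. The planar algorithm of Theorem 3 needs only sorting and standard search trees.
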